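\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\und}{\mathsf{u}}
\newcommand{\res}[1]{{\downarrow}_{#1}}
\newcommand{\fr}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\boldsymbol{p}}

\begin{document}
\title[Skeletons and Tight Cycles]{Agreement of Stable and Preferred Semantics: Skeletons and Tight Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, stable semantics, preferred semantics, coherence, kernels of digraphs}

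\begin{abstract}
Zhang and Liu recently derived the agreement of preferred and stable semantics from the well-foundedness of relations defined by sets of paths. We strengthen their Fundamental Theorem, working, as they do, with frameworks that have no self-attacks. Our conditions refer to a \emph{skeleton}, a part of the attack relation against which it is enough to defend, and to finite \emph{obstructions}, built from odd cycles whose chords in the skeleton are restricted. In finitary frameworks the absence of obstructions already gives agreement. In arbitrary frameworks well-foundedness is needed only for paths not confined to a finitary part without obstructions.

The result strictly includes the criteria given by both of Zhang and Liu's sequences of path sets. For finitary frameworks all these criteria, including the hierarchy that does not collapse, imply one strictly weaker sufficient condition, which can be tested in polynomial time in the finite case. We also obtain a common generalization of the kernel theorems of Duchet and of Galeana-S\'anchez and Neumann-Lara, of the kind asked for by Langlois and Meunier. A finite counterexample shows that the hypotheses of these two theorems cannot be merged cycle by cycle.
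\end{abstract}

\maketitle

\section{Introduction}

In Dung's abstract argumentation \cite{dung}, a preferred extension is a maximal conflict-free set that defends itself, and a stable extension is a conflict-free set that attacks everything outside it. Preferred extensions always exist, but they need not be stable. We look for conditions on the attack graph that force them to be.

Such conditions give the existence of stable extensions as a by-product. They are also useful because recognizing agreement exactly is $\Pi^p_2$-complete for finite frameworks \cite{dunne}.

The classical conditions are limited controversiality \cite{dung} and SCC-symmetry \cite{baroni}. Zhang and Liu \cite{zl} generalized both. They attach a relation $\prec^{\cP}$ to each set $\cP$ of paths and prove a Fundamental Theorem that turns $\prec^{\cP}$-minimal arguments into admissible sets. They apply it to two sequences of path sets, $\cP_n$ and $\cS_n$. In the absence of self-attacks, the semantics agree if some $\prec^{\cP_n}$ is well-founded, or if the framework is finitary and some $\prec^{\cS_n}$ is well-founded. The first family reduces to three conditions, whereas the conditions of the second are pairwise inequivalent.

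Other criteria come from graph theory, since stable extensions are the kernels of the reversed attack graph. A finite digraph has a kernel if it has no odd cycle \cite{richardson}, if every odd cycle has two reversible arcs \cite{duchet}, or if every odd cycle has two chords with consecutive heads \cite{gsnl84}. Langlois and Meunier \cite{lm} added two further chord patterns to the last result. They asked whether their theorem and Duchet's have a common generalization \cite[Section~3.2]{lm}. For infinite digraphs without odd cycles, Dyrkolbotn and Walicki \cite{dw} proved that kernels exist when there are only countably many ends and a Yablo-like parity pattern is absent. Zeng \cite{zeng} showed that the assumption on ends cannot be dropped.

We combine the path method with the chord method. In place of the strict attacks we allow any \emph{skeleton} $F$ of the attack relation, and we define certain finite sets called \emph{$F$-obstructions}. For frameworks without self-attacks we prove the following.
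\begin{enumerate}
\item In a finitary framework with no $F$-obstruction, the semantics agree (Theorem~\ref{thm:finitary}). No well-foundedness is assumed.
\item The Fundamental Theorem extends to all skeletons, with its minimal argument replaced by a finitary set without obstructions (Theorem~\ref{thm:fundamental}). Hence, in an arbitrary framework, well-foundedness is needed only for the odd $F$-paths that are not contained in a given such set (Theorem~\ref{thm:main}).
\item This includes every $\cP_n$-criterion and every $\cS_n$-criterion. It also applies to frameworks in which no set of paths at all meets the hypotheses of the original Fundamental Theorem (Section~\ref{sec:sequences}).
\item For a finitary framework it is enough that every simple odd cycle have two edges outside $F$ or one of three patterns of chords in $F$ (Corollary~\ref{cor:chords}). This answers the question of Langlois and Meunier, with their second pattern read as in their proof. The more obvious generalization, in which each odd cycle may satisfy either classical hypothesis, is false (Theorem~\ref{thm:counter}).
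\end{enumerate}
Our agreement conditions are sufficient but not necessary. They allow odd cycles and any number of ends. They do not reprove the theorem of \cite{dw}, but can be combined with it (Remark~\ref{rem:kp}).

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:agreement} proves the agreement theorems. Section~\ref{sec:sequences} compares them with the two sequences of path sets. Section~\ref{sec:chords} treats chord conditions, including a version for frameworks that are not finitary. Section~\ref{sec:local} gives a local form of the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Abstract Argumentation Frameworks}
\label{sec:prelim}

We follow the notation of \cite{zl}.

\begin{defn}
An \emph{argumentation framework} is a pair $AF=\fr AR$ with $R\subseteq A\times A$. We read $Rab$ as ``$a$ attacks $b$''. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by a member of $S$, let $S^-$ be the set of attackers of members of $S$, and put $\und(S)=A\setminus(S\cup S^+)$. We write $a^-$ for $\{a\}^-$.

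The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. A conflict-free set $S$ is \emph{admissible} if $S^-\subseteq S^+$, and is a \emph{stable extension} if $\und(S)=\emptyset$. A \emph{preferred extension} is a maximal admissible set.
\end{defn}

We call $AF$ \emph{irreflexive} if no argument attacks itself, and \emph{finitary} if every $a^-$ is finite. The edges in $\vec R=R\setminus R^{-1}$ are \emph{strict}, and the other edges are \emph{symmetric}. We write $x\sqsubseteq y$ if $x^-\subseteq y^-$, and $x\sqsubset y$ if the inclusion is proper.

For $W\subseteq A$ and $F\subseteq R$, we abbreviate $\fr{W}{F\cap(W\times W)}$ to $\fr WF$. The \emph{subframework} $AF\res W$ is $\fr WR$. A framework is \emph{kernel-perfect} if all its subframeworks have stable extensions. If $Fab$, then $a$ is an \emph{$F$-attacker} of $b$. A subset $C$ of $W$ is \emph{$F$-closed in $W$} if every $F$-attacker in $W$ of a member of $C$ lies in $C$.

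An \emph{$F$-path} of length $n\geq0$ is a sequence $a_0,\dots,a_n$ with $Fa_ia_{i+1}$ for all $i<n$. Its \emph{origin} is $a_0$, and repetitions are allowed. A \emph{path} is an $R$-path, and $\circ$ denotes concatenation. A \emph{cycle} is a path of positive length with $a_0=a_n$. It is \emph{simple} if it has no other repetition. We use the standard fact that a strongly connected digraph is either bipartite or has an odd cycle. In the latter case any two vertices are joined by arbitrarily long paths of both parities.

\begin{defn}[\cite{zl}]
Let $\cP$ be a set of paths. Then $a\prec^{\cP}b$ means that, for some $c$ with $Rac$, the set $\cP$ contains a path from $a$ to $b$ and a path from $c$ to $b$. For $U\subseteq A$, let $\cP\res U$ consist of the paths of $\cP$ that lie in $U$, and let $\prec^{\cP}_U$ be the relation defined by $\cP\res U$.
\end{defn}

Thus $x\in U$ is $\prec^{\cP}_U$-minimal exactly when the origins of the paths of $\cP\res U$ ending at $x$ form a conflict-free set. An \emph{infinite descending chain} of a relation $\prec$ is a sequence $x_0,x_1,\dots$ with $x_{n+1}\prec x_n$ for all $n$. The relation is \emph{well-founded} if it has no such chain.

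The first part of the next lemma is from \cite{dung}, and the second is proved in \cite[Section~2]{zl}.

\begin{lem}
\label{lem:basic}
Let $S$ be admissible in $AF$.
\begin{enumerate}
\item Some preferred extension includes $S$.
\item If $T$ is admissible in $AF\res{\und(S)}$, then $S\cup T$ is admissible in $AF$. In particular, if $S$ is preferred, then $AF\res{\und(S)}$ has no nonempty admissible set.
\end{enumerate}
\end{lem}

By (1), whenever all preferred extensions are stable, a stable extension exists. We shall not repeat this in each statement. By (2), the semantics agree in every kernel-perfect framework.

\section{Agreement Theorems}
\label{sec:agreement}

An argument answers a symmetric attack by itself. Also, if $z\sqsubseteq y$, then any set that attacks $z$ attacks $y$. Both observations are used in \cite{zl}, and the following definition combines them. It is related to the semikernels modulo a set of arcs studied in \cite{gsg}.

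\begin{defn}
A \emph{skeleton} of $AF=\fr AR$ is a relation $F\subseteq R$ such that, for every strict edge $(y,x)$, there is an argument $z$ with $Fzx$ and $z\sqsubseteq y$. We call $z$ a \emph{witness} for $(y,x)$.
\end{defn}

\begin{example}
\label{ex:skeletons}
Every $F$ with $\vec R\subseteq F\subseteq R$ is a skeleton. Let $M$ be the set of strict edges $(z,x)$ such that $z$ is $\sqsubset$-minimal in $x^-$. If $AF$ is finitary, then $M$ is a skeleton. Indeed, given a strict edge $(y,x)$, choose $z\sqsubseteq y$ that is $\sqsubset$-minimal in the finite set $x^-$. Since $x$ does not attack $y$, it does not attack $z$, and so $Mzx$.
\end{example}

\begin{lem}
\label{lem:skeleton}
Let $F$ be a skeleton of $AF=\fr AR$.
\begin{enumerate}
\item A conflict-free set that attacks all $F$-attackers of its members is admissible.
\item If $W=\und(S)$ for some $S\subseteq A$, or if $W$ is $F$-closed in $A$, then $F$ restricts to a skeleton of $AF\res W$.
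\item If $AF$ is finitary, then every finite $W_0\subseteq A$ is included in a finite $W$ such that $F$ restricts to a skeleton of $AF\res W$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $y$ attack a member $x$ of the set. If $(y,x)$ is symmetric, then $x$ attacks $y$. Otherwise the set attacks a witness $z\sqsubseteq y$, and hence attacks $y$.

For (2) and (3), let $z$ be a witness for a strict edge $(y,x)$ with $x,y\in W$. It suffices to show that $z\in W$, because $z\sqsubseteq y$ then holds in $AF\res W$ too.

(2) This is immediate if $W$ is $F$-closed. If $W=\und(S)$, then $z\notin S$ because $x\notin S^+$, and $z\notin S^+$ because $y\notin S^+$.

(3) Put $W=W_0\cup\{v\in W_0^-: v\sqsubseteq w\text{ for some }w\in W_0\}$. This set is finite, and each of its members is $\sqsubseteq$ some member of $W_0$. Therefore $z\in x^-\subseteq W_0^-$, and $z\sqsubseteq y\sqsubseteq w$ for some $w\in W_0$. So $z\in W$.
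\end{proof}

We next describe the finite configurations that we shall exclude.

\begin{defn}
\label{def:tight}
Let $F\subseteq R$. A pair of indices $(i,j)$ is \emph{permitted} if
\[
j=i+1,\qquad\text{or $i$ and $j$ are both odd,}\qquad\text{or $i$ is odd and $j<i$.}
\]
Let $a_0,\dots,a_n$ be an $F$-path of distinct arguments, with $n$ even.
\begin{itemize}
\item The path is \emph{$F$-tight} if every pair $(i,j)$ with $Fa_ia_j$ is permitted.
\item If $Ra_na_0$, and every pair $(i,j)\neq(n,0)$ with $Fa_ia_j$ is permitted, then $a_0,\dots,a_n,a_0$ is an \emph{$F$-tight cycle} with \emph{base} $a_0$. It is \emph{internal} if $Fa_na_0$.
\end{itemize}
An edge $(a,b)\in R\setminus F$ is \emph{critical in $W$} if $W$ contains an $F$-tight path from $a$ to $b$ and an $F$-tight path from $b$ to $a$.
\end{defn}

So an $F$-tight cycle is a simple odd cycle with at most one edge outside $F$. Within it, an argument of even index $F$-attacks nothing but its successor.

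\begin{defn}
\label{def:obstruction}
An \emph{$F$-obstruction} is a finite nonempty set $W\subseteq A$ such that $\fr WF$ is strongly connected and one of the following holds.
\begin{itemize}
\item[(O1)] $\fr WF$ has no stable extension, and every $u\in W$ is the base of an internal $F$-tight cycle in $W$.
\item[(O2)] For every $u\in W$ there are an edge $(a,b)$ critical in $W$ and an even $F$-path in $W$ from $a$ to $u$.
\end{itemize}
\end{defn}

Every $F$-obstruction contains an $F$-tight cycle. In case (O2), such a cycle is formed by the tight path from $b$ to $a$ and the edge $(a,b)$. Whether $W$ is an $F$-obstruction depends only on the restrictions of $R$ and $F$ to $W$. Hence passing to a subframework creates no new obstruction.

The next two lemmas adapt the normal-path argument of Galeana-S\'anchez and Neumann-Lara \cite{gsnl84}, in the form given in \cite{lm}. We split that argument in two because its first half will also be applied to minimal nonempty admissible sets, the \emph{initial sets} of Xu and Cayrol (see \cite{thimm}). Neither lemma assumes finiteness.

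\begin{lem}
\label{lem:tight}
Let $T$ be admissible in a framework $\fr WG$, and let $t\in T$. There is an admissible set $T'$ with $t\in T'\subseteq T$ such that every member of $T'$ is the origin of a $G$-tight path in $W$ ending at $t$.
\end{lem}

\begin{proof}
Call an even $G$-path $a_0,\dots,a_n$ in $W$ a \emph{line} if
\begin{itemize}
\item $a_n=t$, and $a_i\in T$ for all even $i$; and
\item $Ga_ia_j$ never holds with $i$ even, $j$ odd and $j<i$.
\end{itemize}
Let $T'$ be the set of origins of lines. Then $t\in T'\subseteq T$, so $T'$ is conflict-free. A final segment of a line that starts at an even index is a line. Hence all arguments of even index on a line belong to $T'$.

Let $a_0,\dots,a_n$ be a line, and suppose $Gba_0$. If some $a_i$ with $i$ even attacks $b$, then $T'$ attacks $b$. Otherwise choose $c\in T$ with $Gcb$. Then $c,b,a_0,\dots,a_n$ is a line, so $c\in T'$. Thus $T'$ is admissible.

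Now let $a_0,\dots,a_n$ be a shortest line with a given origin. Its arguments of odd index attack $T$, so they lie outside $T$. If $a_i=a_j$ with $i<j$, then $j-i$ is therefore even, and deleting $a_{i+1},\dots,a_j$ gives a shorter line. If $Ga_ia_j$ with $j-i$ odd and $j>i+1$, then deleting $a_{i+1},\dots,a_{j-1}$ gives a shorter line. So neither occurs.

Suppose $Ga_ia_j$. If $i$ is even, then $j$ is odd because $T$ is conflict-free, and $j>i$ by the definition of a line. Hence $j=i+1$. If $i$ is odd, $j$ is even and $j>i$, then again $j=i+1$. All remaining pairs are permitted, so the line is $G$-tight.
\end{proof}

\begin{lem}
\label{lem:base}
Let $AF$ be irreflexive, $F\subseteq R$ and $u\in W\subseteq A$. Put $V=\{x\in W\setminus\{u\}:\neg Fux\}$. Suppose that $\fr VF$ has a stable extension and that $\fr WF$ has no nonempty admissible set. Then $u$ is the base of an internal $F$-tight cycle in $W$.
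\end{lem}

\begin{proof}
Let $K$ be a stable extension of $\fr VF$. Let $G$ consist of the $F$-edges in $W$ that do not end at $u$. Then $K\cup\{u\}$ is stable in $\fr WG$. It is not stable in $\fr WF$, so $Fku$ for some $k\in K$.

Apply Lemma~\ref{lem:tight} in $\fr WG$ with $T=K\cup\{u\}$ and $t=k$. If $u\notin T'$, then all $F$-edges from $W$ into $T'$ belong to $G$. In that case $T'$ is admissible in $\fr WF$, contrary to the hypothesis. Hence there is a $G$-tight path $a_0,\dots,a_n$ from $u$ to $k$.

Let $m$ be the least even index with $Fa_mu$, and consider the cycle $a_0,\dots,a_m,a_0$. Suppose $Fa_ia_j$ with $i,j\leq m$. If $j\neq0$, the edge is in $G$, so $(i,j)$ is permitted. If $j=0$, then either $i=m$ or $i$ is odd. The cycle is therefore $F$-tight and internal.
\end{proof}

The following lemma produces a set that is defended within $F$ and has no conflict in all of $R$. The reduction to the strongly connected case is modelled on \cite{gsnl86}.

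\begin{lem}
\label{lem:key}
Let $AF$ be irreflexive and $F\subseteq R$. Let $W\subseteq A$ be a finite nonempty set that includes no $F$-obstruction. Then some nonempty $T\subseteq W$ is admissible in $\fr WF$ and conflict-free in $AF$.
\end{lem}

\begin{proof}
Call such a set $T$ \emph{good for $W$}. Let $W$ be a counterexample of least size, so that every nonempty proper subset of $W$ has a good set. We show that $W$ is an $F$-obstruction, which is a contradiction.

By irreflexivity, $|W|\geq2$. If a nonempty proper subset were $F$-closed in $W$, a good set for it would be good for $W$. Hence $\fr WF$ is strongly connected.

\emph{Case 1: $\fr WF$ has no nonempty admissible set.} Then it has no stable extension. Let $V$ be a proper subset of $W$. For each nonempty $U\subseteq V$, the framework $\fr UF$ has a nonempty admissible set. By Lemma~\ref{lem:basic}, $\fr VF$ therefore has a stable extension. So Lemma~\ref{lem:base} applies to every $u\in W$, and (O1) holds.

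\emph{Case 2: $\fr WF$ has a nonempty admissible set.} We claim that every such set $T$ contains both ends of an edge critical in $W$. We may assume that $T$ is minimal. As $T$ is not good, there are $a,b\in T$ with $Rab$. As $T$ is conflict-free in $\fr WF$, we have $(a,b)\notin F$. Apply Lemma~\ref{lem:tight} in $\fr WF$, first with $t=a$ and then with $t=b$. By minimality $T'=T$ both times. This gives $F$-tight paths in both directions and proves the claim.

Let $u\in W$. If $\fr WF$ has an odd cycle, take any critical edge $(a,b)$. There is an even $F$-path in $W$ from $a$ to $u$. Otherwise $\fr WF$ is bipartite. Every member of $W$ has an $F$-attacker in $W$, so the side that contains $u$ is stable in $\fr WF$. By the claim, this side contains the ends of a critical edge $(a,b)$. There is an $F$-path in $W$ from $a$ to $u$, and it is even. In both cases (O2) holds.
\end{proof}

\begin{thm}
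\label{thm:finitary}
Let $AF$ be a finitary irreflexive framework and $F$ a skeleton of $AF$. If there is no $F$-obstruction, and in particular if there is no $F$-tight cycle, then every preferred extension of $AF$ is stable.
\end{thm}

\begin{proof}
Assume first that $AF$ is finite. Let $E$ be preferred, and suppose that $U=\und(E)$ is nonempty. Lemma~\ref{lem:key} gives a nonempty set $T$ that is admissible in $\fr UF$ and conflict-free in $AF$. By parts (2) and (1) of Lemma~\ref{lem:skeleton}, $T$ is admissible in $AF\res U$. This contradicts Lemma~\ref{lem:basic}.

Next we show that any $AF$ as in the statement has a stable extension. We use compactness, as is usual for the infinite form of Richardson's theorem. Stable extensions correspond to the models of the propositional formulas
\[
\varphi_x:\qquad p_x\leftrightarrow\bigwedge_{y\in x^-}\neg p_y\qquad(x\in A).
\]
Let $X\subseteq A$ be finite. By Lemma~\ref{lem:skeleton}(3), $F$ restricts to a skeleton of $AF\res W$ for some finite $W\supseteq X\cup X^-$. By the finite case, $AF\res W$ has a stable extension. Since $X^-\subseteq W$, it satisfies $\varphi_x$ for all $x\in X$. By compactness the whole set of formulas has a model.

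Finally, let $E$ be a preferred extension of $AF$. By Lemma~\ref{lem:skeleton}(2), $AF\res{\und(E)}$ satisfies the hypotheses of the theorem, so it has a stable extension. This extension is empty by Lemma~\ref{lem:basic}. Hence $\und(E)=\emptyset$.
\end{proof}

Finitariness cannot simply be omitted. Yablo's framework on $\mathbb N$, in which $m$ attacks $n$ whenever $m>n$, has no cycle and no stable extension \cite{yablo}. For arbitrary frameworks we therefore combine Theorem~\ref{thm:finitary} with the path method of \cite{zl}.

\begin{defn}
Let $F$ be a skeleton of $AF$.
\begin{itemize}
\item A set $C\subseteq A$ is \emph{$F$-tame} if $AF\res C$ is finitary and $C$ includes no $F$-obstruction.
\item A set $\cP$ of paths is \emph{$F$-extendable} if the following holds for every admissible $S$. Whenever $\bp\in\cP\res{\und(S)}$ has origin $a$, and $b,c\in\und(S)$ satisfy $Fcb$ and $Fba$, there is $c'\in\und(S)$ with $\langle c',b\rangle\circ\bp\in\cP$.
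\end{itemize}
\end{defn}

Subsets of $F$-tame sets are $F$-tame. In an irreflexive framework, so are all singletons.

\begin{thm}[Extended Fundamental Theorem]
\label{thm:fundamental}
Let $AF$ be an irreflexive framework, $F$ a skeleton of $AF$, and $\cP$ an $F$-extendable set of paths. Suppose that, whenever $S$ is admissible and $U=\und(S)$ is nonempty, one of the following holds:
\begin{enumerate}
\item some nonempty $F$-tame set $C\subseteq U$ is $F$-closed in $U$;
\item some path of $\cP\res U$ ends at a $\prec^{\cP}_U$-minimal argument.
\end{enumerate}
Then every preferred extension of $AF$ is stable.
\end{thm}

\begin{proof}
Let $E$ be preferred, and suppose that $U=\und(E)$ is nonempty. By Lemma~\ref{lem:skeleton}(2), $F$ restricts to a skeleton of $AF\res U$. We shall find a nonempty conflict-free $T\subseteq U$ that attacks every $F$-attacker in $U$ of its members. By Lemma~\ref{lem:skeleton}(1), $T$ is then admissible in $AF\res U$, contradicting Lemma~\ref{lem:basic}.

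Suppose that (1) holds. By Lemma~\ref{lem:skeleton}(2), applied in $AF\res U$, the relation $F$ restricts to a skeleton of $AF\res C$. By Theorem~\ref{thm:finitary}, $AF\res C$ has a stable extension $T$, which is nonempty because $C$ is. The $F$-attackers of $T$ in $U$ lie in $C\setminus T$, so $T$ attacks them.

Suppose that (1) fails. Let $x$ be the minimal argument given by (2), and let $T$ be the set of origins of the paths of $\cP\res U$ ending at $x$. Then $T$ is nonempty and conflict-free. Let $a\in T$ and $b\in U$ satisfy $Fba$. The $F$-tame set $\{b\}$ is not $F$-closed in $U$, so $Fcb$ for some $c\in U$. By extendability, some $c'\in T$ attacks $b$.
\end{proof}

\begin{rem}
\label{rem:original}
The Fundamental Theorem of \cite{zl} is the special case in which $F=\vec R$ and $C$ is required to be a singleton. Indeed, $\vec R$-extendability is what is there called admissible backward $2$-extendability, and $\{x\}$ is $\vec R$-closed in $U$ exactly when $x$ is $\vec R$-minimal in $U$. The last paragraph of the proof above is the argument of \cite{zl}.
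\end{rem}

Our main structural criterion does not quantify over admissible sets.

\begin{thm}
\label{thm:main}
Let $AF$ be an irreflexive framework, $F$ a skeleton of $AF$, and $B\subseteq A$ an $F$-tame set. Let $\cP$ be the set of odd $F$-paths that are not contained in $B$. If $\prec^{\cP}$ is well-founded, then every preferred extension of $AF$ is stable.
\end{thm}

\begin{proof}
Prepending two $F$-edges to a path of $\cP$ gives a path of $\cP$, so $\cP$ is $F$-extendable. Let $U$ be as in Theorem~\ref{thm:fundamental}, and assume that (1) fails. Then every member of $U$ has an $F$-attacker in $U$.

Since ${\prec^{\cP}_U}\subseteq{\prec^{\cP}}$, there is a $\prec^{\cP}_U$-minimal $x\in U$. The origins of the $F$-paths in $U$ ending at $x$ form a nonempty set that is $F$-closed in $U$. This set is not $F$-tame, so it is not included in $B$. Thus some $F$-path in $U$ ends at $x$ and is not contained in $B$. Prepending one edge if necessary, we make it odd. Hence (2) holds.
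\end{proof}

For a finitary framework without $F$-obstructions, the choice $B=A$ makes $\cP$ empty and gives back Theorem~\ref{thm:finitary}.

\begin{rem}
\label{rem:kp}
Tameness of $C$ served only to give $AF\res C$ a stable extension. The same proofs therefore show that, in Theorem~\ref{thm:main}, $B$ may instead be any set for which $AF\res B$ is kernel-perfect. Such sets are supplied by \cite[Theorem~1.2]{dw} and by Theorem~\ref{thm:nonfinitary} below.
\end{rem}

\section{The Two Sequences of Path Sets}
\label{sec:sequences}

We recall the sequences of \cite{zl}, using the relation $M$ of Example~\ref{ex:skeletons}. The set $\cP_n$ consists of the $\vec R$-paths of lengths $n,n+2,n+4,\dots$. The set $\cS_n$ is generated from the $M$-paths of length $n$ by the following rule: if $\bp\in\cS_n$ has origin $a$, and $\vec Rba$ and $Mcb$, then $\langle c,b\rangle\circ\bp\in\cS_n$. Clearly $\cS_n\subseteq\cP_n$.

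By the Collapse Theorem of \cite{zl}, if some $\prec^{\cP_n}$ is well-founded, then so is $\prec^{\cP_1}$. Hence all criteria of the first sequence follow from Theorem~\ref{thm:main} with $F=\vec R$ and $B=\emptyset$. The same is true of the criteria given by all even paths (Dung's condition) and by all odd paths, since these sets include $\cP_0$ and $\cP_1$ respectively.

The criteria of the second sequence, which concern finitary frameworks, do not collapse. Nevertheless, one simple condition covers them all.

\begin{defn}
A relation $F\subseteq R$ is \emph{balanced} if every strongly connected component of $\fr AF$ with at least two arguments is bipartite with respect to $F$ and has a side that is conflict-free in $AF$.
\end{defn}

\begin{thm}
\label{thm:balanced}
Let $AF$ be a finitary irreflexive framework.
\begin{enumerate}
\item If $F$ is a balanced skeleton, then there is no $F$-obstruction, and so every preferred extension of $AF$ is stable.
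\item If $\prec^{\cS_n}$ or $\prec^{\cP_n}$ is well-founded for some $n$, then the skeleton $M$ is balanced.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $W$ be an $F$-obstruction. It contains a cycle, so $|W|\geq2$. Being strongly connected, it lies in one component of $\fr AF$ and meets both of its sides. The component has no odd cycle of $F$-edges, so (O1) fails. Apply (O2) to an argument $u\in W$ on a conflict-free side. The resulting critical edge has both ends on that side, which is impossible. Now apply Theorem~\ref{thm:finitary}.

(2) Since ${\prec^{\cS_n}}\subseteq{\prec^{\cP_n}}$, we may assume that $\prec^{\cS_n}$ is well-founded. Note that $\cS_n$ contains every $M$-path of length $n+2k$ with $k\geq0$. Let $C$ be a component of $\fr AM$ with at least two arguments.

Suppose that $C$ is not bipartite, and take $a,c\in C$ with $Mac$. There are arbitrarily long $M$-paths of both parities from $a$ to $a$ and from $c$ to $a$. Hence $a\prec^{\cS_n}a$, a contradiction.

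So $C$ has sides $X$ and $Y$. Any two of its arguments are joined by arbitrarily long $M$-paths, which are even exactly when the arguments lie on the same side. Suppose that $Rac$ with $a,c\in X$ and that $Rbd$ with $b,d\in Y$. If $n$ is even, then $a\prec^{\cS_n}a$. If $n$ is odd, then $a\prec^{\cS_n}b\prec^{\cS_n}a$. Both are impossible, so one side is conflict-free.
\end{proof}

For a finite framework, one can decide in polynomial time whether $M$ is balanced. It suffices to compute $M$, its strongly connected components and their bipartitions. The next example shows that this condition is strictly weaker than the disjunction of all the conditions from the two sequences.

\begin{example}
\label{ex:eight}
Take arguments $c_i,d_i$ for $i\in\mathbb Z_4$, with
\[
c_i^-=\{c_{i-1},d_{i-1}\},\qquad d_i^-=\{c_{i-1},d_{i-1},c_{i+2}\}.
\]
All edges are strict, and the only instances of $\sqsubset$ are $c_i\sqsubset d_i$. So $M$ consists of the edges leaving the arguments $c_i$. Its only nontrivial component is the cycle $c_0,c_1,c_2,c_3,c_0$, and $\{c_0,c_2\}$ is conflict-free. Thus $M$ is balanced, and the semantics agree.

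Fix $n$. For each $i$, the path $\bp=\langle c_i,c_{i+1},\dots,c_{i+n}\rangle$ belongs to $\cS_n$, and so does $\langle c_{i+1},d_{i-1}\rangle\circ\bp$. As $c_i$ attacks $c_{i+1}$, we get $c_i\prec^{\cS_n}c_{i+n}$ for all $i$. Hence neither $\prec^{\cS_n}$ nor $\prec^{\cP_n}$ is well-founded. Moreover, $\{c_1,c_2,d_0\}$ induces a strict cycle of length three, so the framework is not kernel-perfect.
\end{example}

The gain over \cite{zl} cannot be recovered by choosing a better set of paths.

\begin{example}
\label{ex:tree}
Let $A$ be the set of finite binary strings. For each string $v$, let $v0$ and $v1$ attack $v$ and each other. This framework is finitary and irreflexive. Its skeleton $\vec R$ has no cycle, so Theorem~\ref{thm:balanced} applies.

Suppose that some $\cP$ satisfies the hypotheses of the original Fundamental Theorem, as described in Remark~\ref{rem:original}. No argument is $\vec R$-minimal. Taking $S=\emptyset$, we obtain a path $\bp\in\cP$, say from $x$ to $a$, such that the set $T$ of origins of the paths of $\cP$ ending at $a$ is conflict-free. Every string on $\bp$ has length at most $|x|$.

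For $i\in\{0,1\}$, let $S_i$ consist of the strings $x0i0w$, where $w$ is a possibly empty concatenation of blocks $00$ and $10$. These strings all end in $0$, and their lengths have the same parity, so $S_i$ is conflict-free. The strict attackers $s0,s1$ of $s\in S_i$ are attacked by $s00,s10\in S_i$. Hence $S_i$ is admissible.

The only string of length at most $|x|+2$ outside $\und(S_i)$ is $x0i$. Extendability, with $b=x0$ and $c=x0(1-i)$, therefore gives an attacker $c'$ of $x0$ in $T\cap\und(S_i)$. We have $c'\neq x0i$. Also $c'\neq x1$, because $x1$ attacks $x\in T$. So $c'=x0(1-i)$. Thus both $x00$ and $x01$ belong to $T$, although they attack each other.
\end{example}

The disjoint union of the two examples has a balanced skeleton and is not kernel-perfect. The original Fundamental Theorem does not apply to it for any $\cP$: repeat the last argument with $\{c_0,c_2\}$ added to $\emptyset$, $S_0$ and $S_1$.

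\section{Agreement Conditions in Terms of Chords}
\label{sec:chords}

We now derive conditions on individual odd cycles and show how far they can be combined.

\begin{defn}
Let $F\subseteq R$. An \emph{$F$-chord} of a simple cycle is an edge $(a,b)\in F$ that joins two of its arguments and is not one of its edges. The \emph{span} of the chord is the part of the cycle that runs from $a$ to $b$. The chord is \emph{odd} if its span has odd length, and \emph{short} if its span has length two. Two chords \emph{cross} if their four ends are distinct and alternate around the cycle. The cycle is \emph{$F$-chorded} if it has
\begin{itemize}
\item[(a)] two $F$-chords that leave consecutive arguments; or
\item[(b)] two odd $F$-chords such that no argument is interior to both spans; or
\item[(c)] a short $F$-chord that crosses an odd $F$-chord.
\end{itemize}
\end{defn}

\begin{cor}
\label{cor:chords}
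Let $AF$ be a finitary irreflexive framework and $F$ a skeleton of $AF$. Suppose that every simple odd cycle has at least two edges outside $F$ or is $F$-chorded. Then every preferred extension of $AF$ is stable.
\end{cor}

\begin{proof}
An $F$-tight cycle $a_0,\dots,a_n,a_0$ has at most one edge outside $F$. By Theorem~\ref{thm:finitary}, it suffices to show that it cannot be $F$-chorded.

Let $(a_i,a_j)$ be an $F$-chord. Then $i$ is odd, which excludes (a). If $j>i$, then $j$ is odd and the span is even. If $j<i$, the span has length $n+1-(i-j)$, which is odd exactly when $j$ is odd. So both ends of an odd $F$-chord have odd index, and $a_0$ is interior to its span. This excludes (b). Finally, a chord that crosses a short $F$-chord leaving $a_i$ has $a_{i+1}$ as an end. Since $i+1$ is even, this excludes (c).
\end{proof}

Reverse all edges, so that stable extensions become kernels. For $F=R$, pattern (a) gives the theorem of Galeana-S\'anchez and Neumann-Lara \cite{gsnl84}, and (a)--(c) give Theorem~1.2 of Langlois and Meunier \cite{lm}.\footnote{In \cite{lm} the second pattern is described as two odd chords that are neither crossing nor nested. The proof there uses that no vertex is interior to both spans, and (b) is this reading. We make no claim about a broader one.} For $F=\vec R$, the corollary strengthens Duchet's theorem \cite{duchet}: an odd cycle needs two symmetric edges only if it is not $\vec R$-chorded. So Corollary~\ref{cor:chords} is a common generalization of these theorems.

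One might hope to count symmetric edges and arbitrary chords at the same time. The next theorem shows that this fails, even with pattern (a) alone.

\begin{thm}
\label{thm:counter}
There is a finite nonempty irreflexive framework with no nonempty admissible set in which every simple odd cycle has at least two symmetric edges or two $R$-chords leaving consecutive arguments.
\end{thm}

\begin{proof}
Let $A=\mathbb Z_7^7$, with unit vectors $e_i$ indexed by $i\in\mathbb Z_7$. Let $\sigma(x)\in\mathbb Z_7$ be the sum of the coordinates of $x$. Put $Q=\{1,2,4\}\subseteq\mathbb Z_7$. Then $Q\cap(-Q)=\emptyset$ and $Q-Q=\mathbb Z_7$. By the second equality, for all $i,j$ there is $k$ with $i-k\in Q$ and $j-k\in Q$. Allowing $i=j$, define
\[
N_2=\{e_i+e_j: i,j\in\mathbb Z_7\},\qquad
N_1=\{e_i+e_j-e_k: i-k\in Q,\ j-k\in Q\}.
\]
The attacks between two distinct arguments are as follows.
\begin{itemize}
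\item If they are $x$ and $x+e_i$, then $x+e_i$ attacks $x$ strictly.
\item If their difference lies in $\pm N_1\cup\pm N_2$, neither attacks the other. We call them \emph{unrelated}.
\item In all other cases they attack each other.
\end{itemize}
The first two cases do not overlap, because $\sigma$ equals $r$ on $N_r$ and every member of $N_1$ has a coordinate $-1$.

\emph{The odd cycles.} Consider a simple odd cycle with at most one symmetric edge. The ends of a strict path of length two are unrelated, so the cycle does not have length three. It therefore contains a strict path $a_0,\dots,a_4$ of distinct arguments. Now $\sigma(a_0-a_3)=\sigma(a_1-a_4)=3$, which is none of $\pm1,\pm2$ in $\mathbb Z_7$. Hence $(a_0,a_3)$ and $(a_1,a_4)$ are edges. They are chords leaving consecutive arguments.

\emph{Conflict-free sets have at most two members.} Suppose that $x,y,z$ are pairwise unrelated. The vectors $y-x$, $z-y$ and $x-z$ sum to zero. Their $\sigma$-values are represented by integers in $\{\pm1,\pm2\}$ whose sum is divisible by $7$, and so is $0$. Up to order and a common sign, these integers are $1,1,-2$. Thus there are members
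\[
v=e_i+e_j-e_k,\qquad v'=e_{i'}+e_{j'}-e_{k'}
\]
of $N_1$ with $v+v'\in N_2$. If $k\notin\{i',j'\}$, the $k$-th coordinate of $v+v'$ is $-1$ or $-2$. But members of $N_2$ have only the coordinates $0,1,2$. So $k\in\{i',j'\}$, and hence $k-k'\in Q$. By symmetry $k'-k\in Q$, which contradicts $Q\cap(-Q)=\emptyset$.

\emph{No nonempty conflict-free set is admissible.} A singleton $\{x\}$ does not attack its attacker $x+e_0$. Let $\{x,y\}$ be an unrelated pair, named so that $y-x\in N_1\cup N_2$.

If $y-x=e_i+e_j$, choose $k$ with $i-k,j-k\in Q$, and put $w=x+e_k$. Then $w$ attacks $x$ strictly, and $y-w\in N_1$. If $y-x=e_i+e_j-e_k\in N_1$, put $w=y+e_k$. Then $w$ attacks $y$ strictly, and $w-x\in N_2$. In both cases $w$ attacks the pair, and the pair does not attack $w$.
\end{proof}

Consequently, suppose that a property of individual odd cycles is implied both by Duchet's hypothesis and by that of Galeana-S\'anchez and Neumann-Lara. Then requiring it of every odd cycle does not guarantee a kernel. In Corollary~\ref{cor:chords} it is essential that all cycles are measured against the same skeleton.

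For the skeleton $R$ we can also weaken the assumption of finitariness without using any relation $\prec^{\cP}$. Call an argument $a$ \emph{infinitary} if $a^-$ is infinite. Call an infinite descending $R$-chain \emph{proper} if no argument occurs in it infinitely often.

\begin{thm}
\label{thm:nonfinitary}
Let $AF$ be an irreflexive framework with no $R$-tight cycle. Suppose that every proper infinite descending $R$-chain contains only finitely many infinitary arguments. Then $AF$ is kernel-perfect, and every preferred extension of $AF$ is stable.
\end{thm}

\begin{proof}
Call a nonempty set $U\subseteq A$ \emph{barren} if $AF\res U$ has no nonempty admissible set. By Lemma~\ref{lem:basic}, a subframework with no stable extension includes a barren set. So it suffices to show that there is none. A barren set $U$ has three properties.
\begin{enumerate}
\item It contains an infinitary argument. Otherwise Theorem~\ref{thm:finitary} gives a stable extension of $AF\res U$.
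\item For every finite $X$, the set $U\setminus X$ includes a barren set. Indeed, for $u\in U$, Lemma~\ref{lem:base} shows that some subset of $U\setminus\{u\}$ induces a framework with no stable extension. That subset includes a barren set, and we iterate.
\item For every $x\in U$, the set $U[x]$ of origins of paths in $U$ ending at $x$ is barren. This holds because $U[x]$ is $R$-closed in $U$.
\end{enumerate}

Suppose that $U_0$ is barren, and choose an infinitary $x_0\in U_0$. Assume that a barren set $U_n$, an argument $x_n\in U_n$ and paths $\bp_0,\dots,\bp_{n-1}$ have been chosen. By (2) and (3), there is a barren $U_{n+1}\subseteq U_n[x_n]$ that avoids $x_n$ and these paths. Choose an infinitary $x_{n+1}\in U_{n+1}$ and a path $\bp_n$ in $U_n$ from $x_{n+1}$ to $x_n$.

The arguments $x_n$ are distinct, and $\bp_m$ is disjoint from $\bp_n$ whenever $m\geq n+2$. Reading $\bp_0,\bp_1,\dots$ backwards, one after another, gives a proper infinite descending $R$-chain through all the $x_n$. This contradicts the hypothesis.
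\end{proof}

By the proof of Corollary~\ref{cor:chords}, the assumption on tight cycles holds whenever every simple odd cycle is $R$-chorded.

\section{From Global to Local Semantic Agreement}
\label{sec:local}

Zhang and Liu characterize the finite frameworks with a stable extension by the existence of an admissible set that attacks certain cycles \cite[Section~6]{zl}. One version uses the odd cycles with at most one symmetric edge. Theorem~\ref{thm:finitary} extends this to finitary frameworks and reduces what has to be attacked.

\begin{prop}
\label{prop:local}
Let $AF$ be a finitary framework, $F$ a skeleton of $AF$, and $S$ an admissible set. Suppose that $S$ attacks every self-attacking argument and some member of every $F$-obstruction. Then every preferred extension that includes $S$ is stable.
\end{prop}

\begin{proof}
Let $E\supseteq S$ be preferred. The set $\und(E)$ is disjoint from $S^+$. Hence $AF\res{\und(E)}$ is finitary and irreflexive, and has no $F$-obstruction. By Lemma~\ref{lem:skeleton}(2) and Theorem~\ref{thm:finitary}, it has a stable extension. This extension is empty by Lemma~\ref{lem:basic}, so $\und(E)=\emptyset$.
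\end{proof}

\begin{cor}
Let $AF$ be a finitary framework and $F$ a skeleton of $AF$. The following are equivalent.
\begin{enumerate}
\item $AF$ has a stable extension.
\item Some admissible set attacks an argument of every $F$-tight cycle.
\item Some admissible set attacks every self-attacking argument and a member of every $F$-obstruction.
\end{enumerate}
\end{cor}

\begin{proof}
A stable extension attacks at least one end of every edge, so (1) implies (2). A self-attack is an $F$-tight cycle of length one, and every $F$-obstruction contains an $F$-tight cycle. So (2) implies (3). Finally, (3) implies (1) by Proposition~\ref{prop:local} and Lemma~\ref{lem:basic}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a finitary framework without self-attacks, a preferred extension that is not stable forces a finite obstruction for every skeleton. Well-foundedness is needed only for paths not confined to a tame set. This extends the Fundamental Theorem of Zhang and Liu and, in the finitary case, replaces their two families of criteria by one weaker condition. It also yields the classical conditions on reversible arcs and on chords, from two choices of skeleton.

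Two questions remain. The first is whether Theorem~\ref{thm:nonfinitary} has an analogue for every skeleton. Our treatment of edges outside $F$ uses minimal admissible sets, which infinite frameworks may lack. The second is algorithmic. We do not know whether a stable extension can be found in polynomial time in a finite framework, given a skeleton with no tight cycle. For the chord conditions with $F=R$, this is asked in \cite{lm}.

\end{document}
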